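\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\overline{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Kernelized bandits below $\gamma_T\sqrt{T}$\\via arm-wise exploration distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernelized bandit algorithms that maximize the usual posterior mean plus a weighted posterior standard deviation. For general kernels, their best known regret bound is $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. We show that drawing the weight \emph{independently for each arm} improves this polynomially. With Gaussian or Gumbel weights, the unmodified posterior mean has confidence width $\tilde O(\gamma_T^{1/4})$ instead of $\tilde O(\gamma_T^{1/2})$, and the regret is $\tilde O(\gamma_T^{3/4}\sqrt T)$. This holds for every bounded kernel on a finite arm set, and for H\"older kernels on compact subsets of $\mathbb R^d$. The exponent $3/4$ is tight for these algorithms. In contrast, if all arms share the weight, then no way of choosing it, whether deterministic, random or data-dependent, improves on $\gamma_T\sqrt T$ in the worst case by more than logarithmic factors.
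\end{abstract}

\section{Introduction}

In a kernelized bandit problem, a learner pulls arms $X_1,\dots,X_T$ and observes noisy values of an unknown function $f^*$ in a Reproducing Kernel Hilbert Space (RKHS). The most widely used algorithms fit one Gaussian process (GP) posterior to all past data and maximize an index computed from it. GP-UCB and GP Thompson Sampling (TS) have this form, and both have regret $\tilde O(\gamma_T\sqrt T)$ \cite{srinivas,cg,whitehouse}. The optimal rate $\tilde O(\sqrt{T\gamma_T})$ is attained by methods that split the data or change the estimator \cite{valko,li,iwazaki}.

The extra factor comes from the confidence width. Because the pulled arms depend on the noise, the posterior mean is only known to lie within $\tilde O(\sqrt{\gamma_T})$ standard deviations of the truth. Vakili et al.\ \cite{open} asked whether this loss is real. For arbitrary adaptive designs it is \cite{lattimore,hsl}. That leaves the question for the designs that posterior-based algorithms actually generate.

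Hu, He and Sutherland \cite{hhs} unified many such algorithms by multiplying the exploration bonus by a random weight, drawn from an \emph{exploration distribution}. They recovered $\tilde O(\gamma_T\sqrt T)$, found that randomization helps in experiments, and suggested that better bounds would require control of the arm sampling path. We ask whether randomization can improve the rate. The answer depends on whether the arms share the weight.

\textbf{Preview of the algorithm.} Armwise-GP pulls a maximizer of $\hat f_{t-1}(x)+w_{t,x}\sigma_{t-1}(x)$, where $\hat f_{t-1}$ and $\sigma_{t-1}$ are the usual posterior mean and standard deviation, and the $w_{t,x}$ are i.i.d.\ over rounds and arms. With Gaussian weights, this is TS from the posterior marginals.

\textbf{Preview of Theorem~\ref{thm:main}.} With weights of size $\tilde\Theta(\gamma_T^{1/4})$ and suitable regularization,
\[
|\hat f_t(x)-f^*(x)|\le\tilde O(\gamma_T^{1/4})\,\sigma_t(x)\ \text{ for all } t,x,
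\qquad\mathcal R(T)=\tilde O(\gamma_T^{3/4}\sqrt T).
\]
The first bound holds with high probability. To our knowledge, this is the first polynomial improvement of the self-normalized width that holds for general kernels under a fully sequential, regret-minimizing design.

\textbf{Preview of the lower bounds.} Every shared-weight algorithm has worst-case regret $\tilde\Omega(\gamma_T\sqrt T)$ (Theorem~\ref{thm:shared}). So the bound of \cite{hhs} cannot be improved by any choice of exploration distributions, and Armwise-GP is polynomially better in the worst case than GP-UCB with any exploration schedule. Smaller weights do not bring Armwise-GP below $\gamma_T^{3/4}\sqrt T$ (Theorem~\ref{thm:tight}).

\section{Preliminaries}

\paragraph{Bandit learning.} The arm set $\X$ has $N$ elements. In round $t$ the learner pulls $X_t$ and observes $Y_t=f^*(X_t)+\varepsilon_t$. The noise is zero-mean and $1$-sub-Gaussian given the history $\mathcal F_{t-1}$ and the learner's choices in round $t$. With $x_*$ an optimal arm, the regret is $\mathcal R(T)=\sum_{t\le T}\E[f^*(x_*)-f^*(X_t)]$.

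\paragraph{RKHS.} The kernel satisfies $0<K(x,x)\le1$, and $\|f^*\|\le1$. Other noise and norm bounds reduce to these by rescaling rewards. Write $\phi_x=K(\cdot,x)$. We work in the span of these vectors, which has dimension at most $N$. For a regularizer $\rho\ge1$, let
\[
\V_t=\rho I+\sum_{s\le t}\phi_{X_s}\phi_{X_s}^\top,\qquad
\hat f_t=\V_t^{-1}\sum_{s\le t}Y_s\phi_{X_s},\qquad
\sigma_t(x)=\|\phi_x\|_{\V_t^{-1}},
\]
where $\|y\|_A^2=y^\top Ay$. With $S_t=\sum_{s\le t}\varepsilon_s\phi_{X_s}$, the estimation error is
\begin{equation}\label{eq:err}
e_t:=\hat f_t-f^*=\V_t^{-1}(S_t-\rho f^*).
\end{equation}
For a compact arm set in $\mathbb R^d$ with $x\mapsto\phi_x$ H\"older continuous, we use a grid with $\log N=O(d\log T)$. This adds $O(1)$ regret.

\paragraph{RKHS complexity.} Let $\gamma_T(\rho)=\max_{X_1,\dots,X_T}\frac12\log\det(\V_T/\rho)$ and $\gamma_T=\max\{1,\gamma_T(1)\}$. Throughout,
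\[
\ell=20\log(NT),\qquad\delta=e^{-\ell}=(NT)^{-20}.
\]
The notation $\tilde O,\tilde\Omega$ hides powers of $\ell$. The letters $c,C$ denote positive absolute constants, and $T$ is assumed to exceed an absolute constant.

\section{Related Work}

Shared random weights appear in RandUCB \cite{vaswani} and Generic-GP \cite{hhs}. Independent weights are not new either: they are used in Boltzmann--Gumbel exploration for unstructured bandits \cite{bge} and in NeuralTS \cite{nts}. Our contribution is their analysis. For Mat\'ern-$\nu$ kernels, tuning $\rho$ gives GP-UCB the bound $\tilde O(T^{(\nu+2d)/(2\nu+2d)})$ \cite{whitehouse}. Elimination \cite{valko,li} and exponential weights \cite{iwazaki} attain $\tilde O(\sqrt{T\gamma_T})$, which is optimal \cite{ma}.

Lattimore \cite{lattimore} and Hu and Simchi-Levi \cite{hsl} construct adaptive designs that force the width $\sqrt{\gamma_T}$. Wang and Zhang \cite{wz} show that GP-UCB with polynomially growing optimism is suboptimal for Mat\'ern kernels, assuming valid confidence bounds. Xu \cite{xu} proves linear regret for two specific calibrations on a constructed kernel. Theorem~\ref{thm:shared} covers all weight sequences. It makes the algorithm itself produce the kind of bias found in \cite[Exercise 20.2]{book} and \cite{lattimore}. Jin \cite{jin} obtains the exponent $3/4$ in a different problem, as the minimax rate for adaptively changing action sets.

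Closeness to a deterministic design is the classical route to inference under adaptivity \cite{laiwei}, and has been used for asymptotic analyses of LinUCB \cite{fan,liu}. We need a finite-sample version in which the effective dimension grows polynomially. The fourth-root balance between added randomness and selection bias is familiar from adaptive data analysis \cite{bassily}. Our proofs also borrow leverage score sampling \cite{ss}, randomized Neumann series \cite{lissa}, the saturated-arm argument \cite{ag}, and a score-function formula for the bias of sequential experiments in the spirit of \cite{cw}.

\section{Armwise-GP Algorithm}

\subsection{Exploration distributions}

Let $P_w$ have distribution function $F$ with $0<F<1$, and put $\Lambda=-\log F$. We call $P_w$ \emph{admissible at scale $\beta$} if, with $W=\ell^2\beta$,
\begin{gather}
\PP\{w\ge\beta\}\ge1/4,\qquad\PP\{|w|>W\}\le\delta,\label{eq:size}\\
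|\log\Lambda(z)-\log\Lambda(z')|\le|z-z'|/\beta\quad\text{for all }z,z'.\label{eq:smooth}
\end{gather}

\paragraph{Remarks.} Condition \eqref{eq:size} gives optimism and limits over-exploration, as the conditions in \cite{hhs} do. Condition \eqref{eq:smooth} ensures that an error of one standard deviation changes an arm's chance of being pulled by a relative amount of about $1/\beta$.

\subsection{Armwise-GP algorithm}

\begin{algorithm}[h]
\caption{Armwise-GP}\label{alg}
\begin{algorithmic}[1]
\STATE Input: regularizer $\rho$ and exploration distribution $P_w$
\FOR{round $t=1,\dots,T$}
\STATE Sample $w_{t,x}\sim P_w$ independently for each $x\in\X$
\STATE Pull a maximizer $X_t$ of the index $\hat f_{t-1}(x)+w_{t,x}\sigma_{t-1}(x)$
\STATE Observe $Y_t$ and update $\hat f_t,\sigma_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The computational cost is that of GP-UCB on the same arms, plus $N$ scalar draws per round.

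\subsection{Regret bounds for Armwise-GP algorithm}

\begin{theorem}\label{thm:main}
Let $\rho\ge\ell^8$ satisfy $\gamma_T(\rho)\le\rho^2$. Let $P_w$ be admissible at a scale $\beta\in[\ell^{10}\sqrt\rho,\sqrt T]$. With probability at least $1-1/T$, Algorithm~\ref{alg} satisfies
\[
|\hat f_t(x)-f^*(x)|\le\ell^8\sqrt\rho\;\sigma_t(x)\qquad\text{for all }t\le T,\ x\in\X.
\]
Its regret is $O\bigl(\ell^2\beta\sqrt{T\gamma_T(\rho)}+1\bigr)$.
\end{theorem}

\begin{proof}[Proof sketch; see Appendix~\ref{app:main} for details]
The errors at the pulled arms are about one standard deviation in mean square. By \eqref{eq:smooth}, replacing $\hat f_t$ with $f^*$ therefore changes the sampling probabilities very little. The total change is $\tilde O(\gamma_T/\beta^2)$, measured in squared Hellinger distance weighted by posterior variance.

These changes feed back through $\sigma_t$ and could be amplified. We show that the variance dynamics are contractive once the law of the winning index is given, and that this law has a short description. Hence the allocation of pulls stays close to one of a small family of deterministic allocations.

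Finally, we write $\V_t^{-1}\phi_x$, up to a small error, as the mean of a random vector built from sparse sketches of the allocation. The law of the sketches is close to one that does not depend on the noise. A change of measure then gives the width $\tilde O(\sqrt{\gamma_T/\rho}+\sqrt\rho)$.
\end{proof}

Call an algorithm a \emph{shared-weight algorithm} if it uses a fixed $\rho$ and pulls a maximizer of $\hat f_{t-1}+w_t\sigma_{t-1}$ for some $w_t\in\mathbb R$. The weight may depend on the history, on internal randomness, and even on $f^*$. When $w_t=0$, we require ties to be broken towards larger $\sigma_{t-1}$. Other ties are broken arbitrarily. With this convention, the class contains GP-UCB with any schedule and Generic-GP \cite{hhs} with any exploration distributions.

In the next two theorems, $(\log T)^{50}\le m\le T^{1/10}$ and $\rho\in[1,\sqrt T]$. The kernel is linear, and $\gamma_T=\tilde O(m)$.

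\begin{theorem}\label{thm:shared}
There is an instance with $O(m\log T)$ arms and i.i.d.\ Gaussian noise of standard deviation $(\log T)^{-12}$ on which every shared-weight algorithm with regularizer $\rho$ has regret at least $m\sqrt T/(\log T)^{22}$.
\end{theorem}

On the same instance, Armwise-GP, tuned as in Theorem~\ref{thm:concrete} below, has regret $\tilde O(m^{3/4}\sqrt T)$. The next result shows that this exponent is tight, even if the condition $\gamma_T(\rho)\le\rho^2$ is dropped. In particular, it covers polylogarithmic weights.

\begin{theorem}\label{thm:tight}
Let $N=2m^2+1$, and let $P_w$ satisfy \eqref{eq:size} for some $\beta\ge\ell\sqrt\rho$. There is an instance with $N$ arms in $\mathbb R^{2m}$ and standard Gaussian noise on which Algorithm~\ref{alg} has regret at least $m^{3/4}\sqrt T/\ell^6$.
\end{theorem}

\subsection{Concrete GP algorithms}

Let $G$ be a standard Gumbel variable. \textbf{Armwise-Gumbel} uses $w=\beta G$. \textbf{Armwise-UCB} uses $w=\beta(\ell^2/2+G)$, which is GP-UCB with a small independent jitter on each bonus. \textbf{Armwise-Gaussian} uses $w\sim\mathcal N(0,16\ell\beta^2)$.

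\begin{theorem}\label{thm:concrete}
With $\rho=\max\{\ell^8,\sqrt{\gamma_T}\}$ and $\beta=\ell^{10}\sqrt\rho$, all three algorithms have regret $\tilde O(\gamma_T^{3/4}\sqrt T)$. If $\gamma_T(\rho)=\tilde O((T/\rho)^a)$ for $1\le\rho\le T$ and some $a\in(0,1)$, then a choice $\rho=\tilde\Theta(T^{a/(2+a)})$ gives regret $\tilde O(T^{(1+2a)/(2+a)})$.
\end{theorem}

\begin{proof}
If $\beta>\sqrt T$, the bounds follow from $\mathcal R(T)\le2T$. Otherwise we apply Theorem~\ref{thm:main}. Condition \eqref{eq:size} follows from standard tail bounds. For the Gumbel weights, $\log\Lambda$ is linear with slope $-1/\beta$.

For a standard Gaussian, Mills' ratio bounds give $|(\log\Lambda)'(z)|\le2(1+\max\{z,0\})$. So \eqref{eq:smooth} holds for Armwise-Gaussian up to $\sqrt{2\ell}$ standard deviations. Continue $\log\Lambda$ beyond that point with slope $-1/\beta$. The resulting distribution is admissible, and the law of the whole run changes by at most $NT\delta$ in total variation.
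\end{proof}

Mat\'ern-$\nu$ kernels have $a=d/(2\nu+d)$ \cite{whitehouse}. The regret is then $\tilde O(T^{(2\nu+3d)/(4\nu+3d)})$, which improves on the GP-UCB bound of \cite{whitehouse} for every $\nu$ and $d$.

\section{Conclusion and Future Work}

Up to logarithmic factors, the worst-case regret is $\gamma_T\sqrt T$ with a shared weight and $\gamma_T^{3/4}\sqrt T$ with admissible independent weights. Neither reaches the minimax rate $\sqrt{T\gamma_T}$. Our logarithmic factors are large, and we make no empirical claims. The lower bounds use constructed linear instances, so better rates may hold for particular kernels. We also do not determine the rate of TS with joint posterior samples, to which our contraction argument does not apply.

\begin{thebibliography}{99}\small
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
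\bibitem{cg} S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
\bibitem{whitehouse} J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
\bibitem{valko} M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
\bibitem{li} Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
\bibitem{iwazaki} S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.
\bibitem{open} S. Vakili, J. Scarlett, T. Javidi. Open problem: tight online confidence intervals for RKHS elements. COLT, 2021.
\bibitem{lattimore} T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
\bibitem{hsl} H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
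\bibitem{hhs} B. Hu, Z. He, D. J. Sutherland. Efficient kernelized bandit algorithms via exploration distributions. arXiv:2506.10091.
\bibitem{vaswani} S. Vaswani, A. Mehrabian, A. Durand, B. Kveton. Old dog learns new tricks: randomized UCB for bandit problems. AISTATS, 2020.
\bibitem{bge} N. Cesa-Bianchi, C. Gentile, G. Lugosi, G. Neu. Boltzmann exploration done right. NeurIPS, 2017.
\bibitem{nts} W. Zhang, D. Zhou, L. Li, Q. Gu. Neural Thompson sampling. ICLR, 2021.
\bibitem{ma} C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
\bibitem{wz} W. Wang, X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.
\bibitem{xu} Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171.
\bibitem{book} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
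\bibitem{jin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
\bibitem{laiwei} T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist., 1982.
\bibitem{fan} W. Fan, K. Tan, Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222.
\bibitem{liu} Y. Liu, V. Y. F. Tan, Y. Xu. Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
\bibitem{ss} D. Spielman, N. Srivastava. Graph sparsification by effective resistances. STOC, 2008.
\bibitem{lissa} N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.
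\bibitem{ag} S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem{cw} D. S. Coad, M. Woodroofe. Approximate bias calculations for sequentially designed experiments. Sequential Analysis, 1998.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\end{thebibliography}

\appendix
\bigskip
\noindent Appendix~\ref{app:facts} collects standard facts. Appendices~\ref{app:main}, \ref{app:shared} and \ref{app:tight} prove Theorems~\ref{thm:main}, \ref{thm:shared} and \ref{thm:tight}. Notation introduced in an appendix is local to it.

\section{Useful facts}\label{app:facts}

\begin{fact}[{\cite[Theorem 1 and Lemma 11]{aps}}]\label{f:sn}
We have $\sum_{t\le T}\sigma_{t-1}^2(X_t)\le4\gamma_T(\rho)$. With probability at least $1-\delta$, $\|S_t\|^2_{\V_t^{-1}}\le2\gamma_T(\rho)+2\ell$ for all $t\le T$.
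\end{fact}

\begin{fact}[PAC-Bayes inequality]\label{f:pb}
Fix a distribution $\Pi$ on vectors. With probability at least $1-\delta$, for all $t$ and all distributions $\Pi'$ of bounded support,
\[
\E_{y\sim\Pi'}\bigl[y^\top S_t-\tfrac12\|y\|_{\V_t}^2\bigr]\le\KL(\Pi'\|\Pi)+\ell.
\]
\end{fact}
This is Ville's inequality for the supermartingale $\int\exp(y^\top S_t-\frac12\|y\|^2_{\V_t})\,d\Pi(y)$, followed by the Donsker--Varadhan formula.

\begin{fact}\label{f:comp}
For adapted $Z_t\in[0,B]$, with probability at least $1-\delta$ we have $\sum_{t\le T}\E[Z_t\mid\mathcal F_{t-1}]\le2\sum_{t\le T}Z_t+2B\ell$.
\end{fact}
This follows from $\E[e^{-Z_t/B}\mid\mathcal F_{t-1}]\le\exp(-\E[Z_t\mid\mathcal F_{t-1}]/(2B))$.

\begin{fact}[Matrix Bernstein inequality \cite{tropp}]\label{f:mb}
Let $Z_i$ be independent, centered, symmetric matrices of dimension at most $N$, with $\|Z_i\|\le R$ and $\|\sum_i\E Z_i^2\|\le R$. Then $\PP\{\|\sum_iZ_i\|>1/10\}\le2Ne^{-1/(250R)}$.
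\end{fact}

We also use the triangle inequality in $L^2$ in the form
\begin{equation}\label{eq:tri}
\Bigl(\sqrt{\textstyle\int a}-\sqrt{\textstyle\int b}\Bigr)^2\le\int(\sqrt a-\sqrt b)^2\qquad(a,b\ge0).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\eta=\rho^{-1/2}\le\ell^{-4}$ and $\omega=\ell^8\sqrt\rho\le\beta/\ell^2$. The assumptions imply $\ell,\rho\le T$. Let $p_t$ be the law of $X_{t+1}$ given $\mathcal F_t$.

An \emph{allocation} is a vector $n\in[0,\infty)^\X$, and its mass is $\sum_xn_x$. Define
\[
A(n)=\rho I+\sum_xn_x\phi_x\phi_x^\top,\qquad v_x(n)=\phi_x^\top A(n)^{-1}\phi_x.
\]
If the mass is at most $N\ell T$, then
\begin{equation}\label{eq:range}
(2N\ell T)^{-1}\le\rho\,v_x(n)/K(x,x)\le1.
\end{equation}
We compare allocations through two nonnegative quantities:
\[
\mathsf D(n,\bar n)=\tr\bigl(A(n)^{-1}A(\bar n)+A(\bar n)^{-1}A(n)-2I\bigr),\qquad
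\mathsf H(n,\bar n)=\sum_xv_x(n)\bigl(\sqrt{n_x}-\sqrt{\bar n_x}\bigr)^2.
\]

\subsection{The effect of estimation errors on one round}

\begin{lemma}\label{l:round}
Fix $\sigma:\X\to(0,1]$ and $e:\X\to\mathbb R$ with $|e|\le\beta\sigma/\ell^2$. Let $p$ be the law of the maximizer of $f^*(x)+e(x)+w_x\sigma(x)$, and let $p^0$ be this law when $e=0$. Then $p^0\le e^{3/\ell}p+\delta$ and $p\le e^{3/\ell}p^0+\delta$. Moreover,
\[
\sum_x\sigma(x)^2\bigl(\sqrt{p(x)}-\sqrt{p^0(x)}\bigr)^2\le\frac{C\ell}{\beta^2}\sum_xp(x)e(x)^2+C\ell N\delta.
\]
\end{lemma}

\begin{proof}
Let $X$ be the maximizer and $L$ the maximum. Put $\Lambda_x(u)=\Lambda\bigl((u-f^*(x)-e(x))/\sigma(x)\bigr)$. Then $L$ has the continuous distribution function $Q=\exp(-\sum_x\Lambda_x)$. By independence and Fubini's theorem,
\begin{equation}\label{eq:win}
\PP\{X=x,\ L\in du\}=Q(u)\,d(-\Lambda_x)(u),\qquad p(x)=\E\Lambda_x(L).
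\end{equation}
A superscript $0$ denotes the same objects for $e=0$, with the same weights.

By \eqref{eq:smooth}, $|\log(\Lambda_x/\Lambda_x^0)|\le\ell^{-2}$. Hence $Q^0\le e^{2/\ell}Q$ wherever $Q^0\ge\delta$. Since $Q^0(L^0)$ is uniform on $[0,1]$,
\[
p^0(x)\le\delta+e^{2/\ell}\int Q\,d(-\Lambda_x^0)=\delta+e^{2/\ell}\,\E\Lambda_x^0(L)\le\delta+e^{3/\ell}p(x).
\]
The reverse bound is symmetric.

Next, \eqref{eq:smooth} gives $|\log\Lambda_x(L)-\log\Lambda_x^0(L^0)|\le(|e(x)|+|L-L^0|)/(\beta\sigma(x))$. Apply \eqref{eq:win}, \eqref{eq:tri} and $(\sqrt a-\sqrt b)^2\le\frac14(a+b)\log^2(a/b)$. The sum in the statement is then at most
\[
\frac1{2\beta^2}\Bigl(\sum_x(p+p^0)(x)\,e(x)^2+\E\bigl[(\Xi+\Xi^0)(L-L^0)^2\bigr]\Bigr),\qquad\Xi=\sum_x\Lambda_x(L).
\]
Here $\Xi=-\log Q(L)$ is standard exponential, so $\E(\Xi-\ell)_+=\delta$, and likewise for $\Xi^0$. Also $e(X^0)\le L-L^0\le e(X)$ and $|e|\le\beta$. The expectation is therefore at most $2\ell\sum_x(p+p^0)(x)e(x)^2+2\delta\beta^2$. Finally, use $p^0\le2p+\delta$.
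\end{proof}

\subsection{Replacing pulls by their probabilities}

For the analysis only, let $0=\tau_0<\tau_1<\cdots$ be the arrival times of an independent Poisson process of rate one, and execute round $t$ at time $\tau_t$. For $s\in[\tau_t,\tau_{t+1})$ put $V(s)=\V_t$. Define the allocation $a(s)$ by $a(0)=0$ and $\dot a(s)=p_t$ on this interval.

\begin{lemma}\label{l:cont}
With probability at least $1-CNT\delta$, the following hold.
\begin{enumerate}
\item[(i)] For all $t\le T$, $\tau_t-\tau_{t-1}\le\ell$ and $\varepsilon_t^2\le2\ell$.
\item[(ii)] $\sum_{t<T}\sum_xp_t(x)\bigl(\sigma_t(x)^2+\min\{e_t(x)^2,\rho^2\}\bigr)\le C\ell\rho^2$.
\item[(iii)] For all $s\le\tau_T$, $\|A(a(s))^{-1/2}V(s)A(a(s))^{-1/2}-I\|\le\ell\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is a union bound.

For (ii), write $z_t=e_{t-1}(X_t)$ and $b_t=\sigma_{t-1}^2(X_t)\le1$. The Sherman--Morrison formula and \eqref{eq:err} give
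\[
\|e_t\|_{\V_t}^2-\|e_{t-1}\|_{\V_{t-1}}^2=\frac{2\varepsilon_tz_t+\varepsilon_t^2b_t-z_t^2}{1+b_t},\qquad\|e_0\|^2_{\V_0}\le\rho.
\]
By the exponential supermartingale bound, $\sum_t\frac{2\varepsilon_tz_t}{1+b_t}\le\frac12\sum_t\frac{z_t^2}{1+b_t}+4\ell$ with probability at least $1-\delta$. Summing over $t$ and using Fact~\ref{f:sn} gives $\sum_t(z_t^2+b_t)\le C\ell\rho^2$. Now apply Fact~\ref{f:comp}.

For (iii), let $E$ be the matrix inside the norm. Put $\theta=\sqrt\rho$, $\Phi=\tr\cosh(\theta E)$ and $y_x=A(a(s))^{-1/2}\phi_x$, so that $\theta^2\|y_x\|^2\le1$. Between arrivals,
\[
\dot\Phi=-\theta\sum_xp_t(x)\,y_x^\top(I+E)\sinh(\theta E)\,y_x.
\]
At rate $p_t(x)$, the matrix $E$ jumps by $y_xy_x^\top$. We have $e^{\pm\theta y_xy_x^\top}\preceq I+(1\pm\theta)y_xy_x^\top$. By the Golden--Thompson inequality, the jump of $\Phi$ is at most $y_x^\top(\cosh(\theta E)+\theta\sinh(\theta E))y_x$. The total drift of $\Phi$ is thus at most
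\[
\sum_xp_t(x)\,y_x^\top\bigl(\cosh(\theta E)-\theta E\sinh(\theta E)\bigr)y_x\le1,
\]
because $\cosh u-u\sinh u\le1$. We have $\Phi(0)\le N$ and $\E\tau_T=T$. By optional stopping, $\Phi$ reaches $e^\ell/2$ by time $\tau_T$ with probability at most $2(N+T)\delta$. Otherwise $\theta\|E\|\le\ell$ throughout.
\end{proof}

\subsection{The allocation is close to a deterministic one}

\begin{lemma}\label{l:ref}
Fix arrival times with gaps at most $\ell$. There is a deterministic set $\mathcal A$ of allocations of mass at most $N\ell T$, with $\log|\mathcal A|\le C\ell^3\rho$, that has the following property. Suppose the event of Lemma~\ref{l:cont} holds, $t\le T$, and $|e_i|\le\omega\sigma_i$ for all $i<t$. Then there are an allocation $n$ of mass at most $\ell T$ and an $\bar n\in\mathcal A$ with
\[
\|A(n)^{-1/2}\V_tA(n)^{-1/2}-I\|\le2\ell\eta,\qquad\mathsf D(n,\bar n)+\mathsf H(n,\bar n)\le C\ell^{12}\rho.
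\]
\end{lemma}

\begin{proof}
We encode part of the run in a short message, and reconstruct $\bar n$ from the message and $f^*$. Let $[\,\cdot\,]$ denote rounding down to the set $\Gamma=\{0\}\cup\{\delta(1+\eta)^k:k\ge0\}$.

\emph{Step 1: the allocation $n$.} Call the $\lceil4\ell\rceil$ arms with the largest values of $f^*$ \emph{top} arms (all arms, if there are fewer). Call a remaining arm \emph{regular} if $K(x,x)\ge1/T$, and \emph{small} otherwise. For $s\in[\tau_i,\tau_{i+1})$, set
\[
n_x(s)=a_x(s)\ \text{(regular)},\qquad n_x(s)=[a_x(\tau_i)]\ \text{(top)},\qquad n_x(s)=0\ \text{(small)}.
\]
Then $0\preceq A(a)-A(n)\preceq\eta A(a)+(2\ell+1)I\preceq2\eta A(a)$. So Lemma~\ref{l:cont}(iii) holds for $n(s)$ with the bound $2\ell\eta$. This gives the first claim for $n=n(\tau_t)$. It also gives
\begin{equation}\label{eq:vs}
|v_x(n(s))/\sigma_i(x)^2-1|\le2\ell\eta\qquad\text{for }s\in[\tau_i,\tau_{i+1}).
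\end{equation}

\emph{Step 2: the message.} Let $p_i^0$ and $Q_i^0$ be as in Lemma~\ref{l:round} and its proof, with $\sigma=\sigma_i$. Let $f_0$ be the smallest value of $f^*$ on the top arms. For $z\ge0$, put
\[
G_i(z)=Q_i^0(f_0+z)=\prod_yF\Bigl(\frac{f_0+z-f^*(y)}{\sigma_i(y)}\Bigr)=G_i^\uparrow(z)\,G_i^\downarrow(z).
\]
Here $G_i^\uparrow$ collects the factors with nonnegative numerator, and $G_i^\downarrow$ collects the rest. Since $\sigma_i$ is nonincreasing in $i$, both $G_i^\uparrow(z)$ and $G_i^\downarrow(z)$ are monotone in $i$.

Take the grid $z_k=\delta(1+\eta)^k$, ending at its first point above $W$. The message consists of the sequences $[G_i^\uparrow(z_k)]$ and $[G_i^\downarrow(z_k)]$ for each $k$, and $n_x(\tau_i)$ for each top arm. These are at most $C\ell/\eta$ monotone sequences in $i$, with values in a fixed set of size $C\ell/\eta$. Such a sequence is determined by how often it takes each value. So there are at most $\exp(C\ell^3\rho)$ messages.

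\emph{Step 3: decoding the sampling probabilities.} For a regular arm $x$ and the distribution function $G$ of a sub-probability measure on $[0,\infty)$, define
\[
\Psi[G](x,v)=\int_{[0,\infty)}\Lambda\Bigl(\frac{z+f_0-f^*(x)}{\sqrt v}\Bigr)\,dG(z).
\]
This is linear and monotone in $G$. It is nondecreasing in $v$, because the numerator is nonnegative. From the message, compute
\[
\tilde G_i(z)=\max_{k:z_k\le z}[G_i^\uparrow(z_k)]\,[G_i^\downarrow(z_k)],\qquad
\psi_i(x,v)=\min\{1,\Psi[\tilde G_i](x,v)\},
\]
where an empty maximum is $0$.

If $u\ge0$ and $|u'-u|\le\kappa(u+1)$ with $\kappa\le\ell^{-2}$, then
\begin{equation}\label{eq:lam}
|\Lambda(u')-\Lambda(u)|\le C\ell^2\kappa\Lambda(u)+C\delta.
\end{equation}
For $u\le2W$ this follows from \eqref{eq:smooth}. Otherwise both values are at most $\Lambda(W)\le2\delta$. Consequently,
\begin{equation}\label{eq:lip}
|\psi_i(x,rv)-\psi_i(x,v)|\le C\ell^2|r-1|\,\psi_i(x,v)+C\delta\q\text{if }|r-1|\le\ell^{-2}.
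\end{equation}

We now compare $\psi_i$ with $p_i^0$. The maximum index is below $f_0$ only if all top arms have negative weights, which has probability at most $(3/4)^{4\ell}\le\delta$. Let $G$ be either $G_i$ or $G_i\mathbf 1\{G_i\ge\delta\}$. By \eqref{eq:win},
\[
|\Psi[G](x,\sigma_i(x)^2)-p_i^0(x)|\le2\delta.
\]
Let $G'$ be obtained from $G$ by moving all mass up to the next grid point and deleting the mass above the grid. Regular arms have $1/(2T)\le\sigma_i(x)\le1$. So the move is covered by \eqref{eq:lam} with $\kappa=\eta$, and the deleted mass contributes at most $2\delta$. By construction,
\[
(1+\eta)^{-2}\,(G_i\mathbf 1\{G_i\ge\delta\})'\le\tilde G_i\le G_i'.
\]
Hence $|\psi_i(x,\sigma_i(x)^2)-p_i^0(x)|\le C\ell^2\eta\,p_i^0(x)+C\delta$.

For $s\in[\tau_i,\tau_{i+1})$ with $i<t$, abbreviate $p_x=p_i(x)$, $v_x=v_x(n(s))$ and $\tilde p_x=\psi_i(x,v_x)$. By \eqref{eq:vs} and \eqref{eq:lip}, $|\tilde p_x-p_i^0(x)|\le C\ell^3\eta\,p_i^0(x)+C\delta$. Together with Lemma~\ref{l:round}, this gives
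\begin{equation}\label{eq:point}
|p_x-\tilde p_x|\le\tilde p_x/4+C\delta.
\end{equation}
With sums over regular arms, Lemmas~\ref{l:round} and \ref{l:cont}(i),(ii) also give
\begin{equation}\label{eq:force}
\int_0^{\tau_t}\sum_xv_x\bigl(\sqrt{p_x}-\sqrt{\tilde p_x}\bigr)^2ds\le C\Bigl(\frac\ell{\beta^2}+\ell^6\eta^2\Bigr)\ell^2\rho^2+1\le C\ell^8\rho.
\end{equation}

\emph{Step 4: the reference allocation.} On top and small arms, let $\bar n_x(s)=n_x(s)$. On regular arms, start from zero and solve
\[
\dot{\bar n}_x=\bar p_x:=\psi_i(x,v_x(\bar n))\qquad\text{on }[\tau_i,\tau_{i+1}).
\]
The right side lies in $[0,1]$ and is locally Lipschitz in $\bar n$. So the solution is unique, and it is determined by the message. Let $\mathcal A$ consist of the allocations $\bar n(\tau_i)$, over all $i\le T$ and all possible messages.

\emph{Step 5: contraction.} Write $A=A(n)$, $\bar A=A(\bar n)$, $\bar v_x=v_x(\bar n)$ and $r_x=\bar v_x/v_x$. By Cauchy--Schwarz, $\|A^{-1}\phi_x\|^2_{\bar A}\ge v_x^2/\bar v_x$ and $\|\bar A^{-1}\phi_x\|^2_A\ge\bar v_x^2/v_x$. Between arrivals, therefore,
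\begin{align*}
\frac{d}{ds}\mathsf D(n,\bar n)&=\sum_x\Bigl(p_x\bigl(\bar v_x-\|A^{-1}\phi_x\|^2_{\bar A}\bigr)+\bar p_x\bigl(v_x-\|\bar A^{-1}\phi_x\|^2_A\bigr)\Bigr)\\
&\le\sum_xv_x(p_x-r_x\bar p_x)(r_x-1/r_x),
\end{align*}
with sums over regular arms. At an arrival, $n$ and $\bar n$ receive the same increment. Interpolating linearly, the same inequality with equal rates shows that $\mathsf D$ does not increase.

Fix a regular arm and drop its subscript. Since $\psi_i$ is nondecreasing in $v$, the difference $\bar p-\tilde p$ has the sign of $r-1$. Hence
\[
(p-r\bar p)(r-1/r)=(p-\tilde p)(r-1/r)-J,\qquad J:=\tilde p\,(r-1)(r-1/r)+|\bar p-\tilde p|\,|r^2-1|\ge0.
\]
If $r\in[1/2,2]$, the AM--GM inequality bounds $|p-\tilde p|\,|r-1/r|$ by $J/2+C(\sqrt p-\sqrt{\tilde p})^2$. Otherwise $|r-1|\ge1/2$, and \eqref{eq:point} and \eqref{eq:range} bound it by $J/2+CN\ell T\delta$. Integrating and using \eqref{eq:force},
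\[
\mathsf D(n(\tau_t),\bar n(\tau_t))+\frac12\int_0^{\tau_t}\sum_xv_xJ_x\,ds\le C\ell^8\rho.
\]
We also have $(\sqrt{\bar p}-\sqrt{\tilde p})^2\le C\ell^4J+C\delta$. For $|r-1|\le\ell^{-2}$ this follows from \eqref{eq:lip}. Otherwise it follows from $(\sqrt{\bar p}-\sqrt{\tilde p})^2\le|\bar p-\tilde p|\le\ell^2J$. With \eqref{eq:force}, we obtain
\[
\int_0^{\tau_t}\sum_xv_x(\sqrt{p_x}-\sqrt{\bar p_x})^2\,ds\le C\ell^{12}\rho.
\]
Since $v_x$ is nonincreasing in $s$, \eqref{eq:tri} bounds $\mathsf H(n(\tau_t),\bar n(\tau_t))$ by this integral.
\end{proof}

\subsection{Nearly deterministic allocations have narrow confidence bounds}

\begin{lemma}\label{l:conf}
Let $B\ge1$, and let $\mathcal A$ be a deterministic set of allocations of mass at most $N\ell T$ with $\log|\mathcal A|\le B$. With probability at least $1-CT\delta$,
\[
|\phi_u^\top A(n)^{-1}S_t|\le C\sqrt{\ell^3B\,v_u(n)}
\]
simultaneously for all $t\le T$, all arms $u$, and all $n$ of mass at most $\ell T$ such that $\V_t\preceq2A(n)$ and $\mathsf D(n,\bar n)+\mathsf H(n,\bar n)\le B$ for some $\bar n\in\mathcal A$.
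\end{lemma}

\begin{proof}
\emph{The prior.} Put $k_x(n)=\lfloor\log_2v_x(n)\rfloor$. By \eqref{eq:range}, this takes at most $\ell$ values for each $x$. An \emph{item} is a pair $(x,k)$ with $k$ one of these values. Let $\pi_k=2000\,\ell\,2^k$. A \emph{sketch} is a family of counts $\xi_{x,k}$ indexed by items, and its matrix is
\[
\hat A=\rho I+\sum_{x,k}\xi_{x,k}\,\phi_x\phi_x^\top/\pi_k.
\]
Given an arm $u$ and sketch matrices $\hat A_0,\dots,\hat A_h$ with $h=\lceil\ell\rceil$, define
\begin{equation}\label{eq:iter}
y_0=0,\qquad y_i=y_{i-1}+\hat A_0^{-1}(\phi_u-\hat A_iy_{i-1}).
\end{equation}
For $\bar n\in\mathcal A$, let $P_{\bar n}$ be the law of independent Poisson counts with means
\[
\bar\nu_{x,k}=\pi_k\bar n_x\mathbf 1\{k=k_x(\bar n)\}+\delta.
\]
The prior $\Pi$ chooses $\bar n$, an item $(u,k)$ and a sign uniformly. It then draws $h+1$ independent sketches from $P_{\bar n}$ and outputs $\pm\sqrt{\ell^3B\,2^{-k}}\,y_h$. We work on the event that Fact~\ref{f:pb} holds for $\Pi$ and that $\varepsilon_t^2\le2\ell$ for all $t$.

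\emph{The posterior.} Fix $t,u,n,\bar n$ as in the statement. Write $A=A(n)$, $v_x=v_x(n)$, $\bar v_x=v_x(\bar n)$ and $r_x=\bar v_x/v_x$. Let $\mathcal G=\{x:r_x\in[1/2,2]\}$. Set $k_x^*=k_x(\bar n)$ on $\mathcal G$ and $k_x^*=k_x(n)$ elsewhere, so that $2^{k_x^*}\in[v_x/4,2v_x]$. Let $Q_0$ be the Poisson law with means $\nu_{x,k}=\pi_kn_x\mathbf 1\{k=k_x^*\}$.

Under $Q_0$, the matrix $E=A^{-1/2}\hat AA^{-1/2}-I$ has mean zero, and $\E\|E\|_F^2\le N$. Apply Fact~\ref{f:mb} with $R=1/(500\ell)$ to Bernoulli approximations of the counts, and pass to the limit. This gives $Q_0\{\|E\|>1/10\}\le\delta$. Let $Q$ be $Q_0$ conditioned on $\|E\|\le1/10$. By Cauchy--Schwarz, $\|\E_QE\|\le2\sqrt{N\delta}$.

Run \eqref{eq:iter} with independent sketches from $Q$. Each map $I-\hat A_0^{-1}\hat A_i$ contracts $\|\cdot\|_A$ by a factor of at most $2/9$. Hence $\|y_h\|_A\le2\sqrt{v_u}$. Given $\hat A_0$, the mean of $y_i$ obeys \eqref{eq:iter} with $\E_Q\hat A$ in place of $\hat A_i$. It therefore converges at the same rate to $(\E_Q\hat A)^{-1}\phi_u$, and
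\[
\|\E y_h-A^{-1}\phi_u\|_A\le C\sqrt{N\delta\,v_u}.
\]
Since $\|S_t\|_{A^{-1}}\le T\sqrt{2\ell}$, we conclude that
\begin{equation}\label{eq:unb}
|\E\,y_h^\top S_t-\phi_u^\top A^{-1}S_t|\le\sqrt{v_u}.
\end{equation}

\emph{The divergence.} Let $\varphi(r)=r+1/r-2$, which is convex and nonnegative. Put $M=A^{1/2}A(\bar n)^{-1}A^{1/2}$, and consider the unit vectors $b_x=A^{-1/2}\phi_x/\sqrt{v_x}$. We have $b_x^\top Mb_x=r_x$ and $\sum_xn_xv_x\,b_xb_x^\top\preceq I$. Jensen's inequality gives
\[
\frac12\sum_{x\notin\mathcal G}n_xv_x\le\sum_xn_xv_x\varphi(r_x)\le\tr\varphi(M)=\mathsf D(n,\bar n).
\]
By symmetry, the same bound holds with $\bar n_x\bar v_x$ in place of $n_xv_x$. Therefore
\[
\sum_{x,k}\bigl(\sqrt{\nu_{x,k}}-\sqrt{\bar\nu_{x,k}}\bigr)^2\le C\ell\Bigl(\mathsf H(n,\bar n)+\sum_{x\notin\mathcal G}(n_xv_x+\bar n_x\bar v_x)\Bigr)+1\le C\ell B.
\]
The divergence between Poisson laws with means $\nu,\bar\nu$ is
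\[
\nu\log(\nu/\bar\nu)-\nu+\bar\nu\le C\bigl(1+\log_+(\nu/\bar\nu)\bigr)(\sqrt\nu-\sqrt{\bar\nu})^2.
\]
Since $n_xv_x\le1$, every ratio $\nu_{x,k}/\bar\nu_{x,k}$ is at most $C\ell/\delta$. Thus $\KL(Q_0\|P_{\bar n})\le C\ell^2B$. The conditioning event has probability at least $1/2$, and splitting the divergence on it gives $\KL(Q\|P_{\bar n})\le2\KL(Q_0\|P_{\bar n})+2$.

Let $\alpha=\sqrt{\ell^3B\,2^{-k_u(n)}}$, and let $\Pi'$ be the law of $\alpha y_h$ or of $-\alpha y_h$. By data processing,
\[
\KL(\Pi'\|\Pi)\le(h+1)\KL(Q\|P_{\bar n})+B+\log(2N\ell)\le C\ell^3B.
\]
Fact~\ref{f:pb} yields $\alpha|\E\,y_h^\top S_t|\le4\alpha^2v_u+C\ell^3B$. Together with \eqref{eq:unb}, this proves the lemma.
\end{proof}

\subsection{Completing the proof}

\paragraph{Confidence bound.} The arrival times are independent of the run, so we may apply Lemma~\ref{l:conf} conditionally on them. We use the set $\mathcal A$ of Lemma~\ref{l:ref} and $B=C\ell^{12}\rho$. The events of Fact~\ref{f:sn} and Lemmas~\ref{l:cont} and \ref{l:conf} hold together with probability at least $1-1/T$. On them we prove $|e_t|\le\omega\sigma_t$ by induction. For $t=0$ this follows from $\|f^*\|\le1$.

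Suppose the bound holds before time $t$, and take $n$ from Lemma~\ref{l:ref}. By \eqref{eq:err},
\begin{align*}
|e_t(u)|&\le|\phi_u^\top A(n)^{-1}S_t|+|\phi_u^\top(\V_t^{-1}-A(n)^{-1})S_t|+\sqrt\rho\,\sigma_t(u)\\
&\le\Bigl(C\ell^{15/2}\sqrt\rho+C\ell\eta\,\|S_t\|_{\V_t^{-1}}+\sqrt\rho\Bigr)\sigma_t(u).
\end{align*}
By Fact~\ref{f:sn}, $\|S_t\|_{\V_t^{-1}}\le2\rho$. So the right side is at most $\omega\sigma_t(u)$.

\paragraph{Regret.} We follow \cite{ag}. Fix a history with $|e_{t-1}|\le\omega\sigma_{t-1}$. Write $\sigma=\sigma_{t-1}$ and $\Delta(x)=f^*(x_*)-f^*(x)$. Except with probability $N\delta$, every index is within $2W\sigma(x)$ of $f^*(x)$.

Call $x$ unsaturated if $\Delta(x)\le2W\sigma(x)$, and let $\bar x$ minimize $\sigma$ among these arms. If the index bounds hold and $w_{t,x_*}\ge\beta$, the winning index is at least $f^*(x_*)$, so $X_t$ is unsaturated. This has probability at least $1/5$. Hence $\sigma(\bar x)\le5\,\E[\sigma(X_t)\mid\mathcal F_{t-1}]$.

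Comparing the indices of $X_t$ and $\bar x$ gives $\Delta(X_t)\le4W\sigma(\bar x)+2W\sigma(X_t)$. The conditional regret of the round is therefore at most $22W\,\E[\sigma(X_t)\mid\mathcal F_{t-1}]+2N\delta$. By Fact~\ref{f:sn} and Cauchy--Schwarz, $\mathcal R(T)\le44W\sqrt{T\gamma_T(\rho)}+3$. \qed

\section{Proof of Theorem~\ref{thm:shared}}\label{app:shared}

The instance contains many pairs of arms with means $b\pm\theta_j$. The two arms of a pair have almost the same variance, so a shared weight selects the one with the larger estimate. This biases the estimate of $b$ downwards and hides the optimal arm.

\paragraph{Construct a problem instance.} Put $q=(\log T)^2$. We use standard Gaussian noise and $\|f^*\|\le q^6$, and prove regret at least $m\sqrt T/q^5$. Dividing rewards and weights by $q^6$ then gives the theorem. Set
\[
\kappa=q^{-4},\quad b^*=\frac\kappa2\sqrt{\frac mT},\quad\Delta=\frac{\sqrt m\,b^*}8,\quad n_0=\Bigl\lceil\frac{q^{10}}{\Delta^2}\Bigr\rceil,\quad s_0=n_0^{-1/2},\quad G=\kappa ms_0.
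\]
A \emph{parameter of precision $p$} is a coordinate of the unknown vector multiplied by $\sqrt{\rho/p}$. Ridge regression treats it as having the prior $\mathcal N(0,1/p)$. We specify the arms as linear functions of distinct parameters.
\begin{itemize}
\item The \emph{target} is $\sqrt m\,b/4$. Here $b$ has precision $mn_0$ and true value $b^*$.
\item Each \emph{site} $j$ has two arms $b\pm\theta_j$. Here $\theta_j$ has precision $p_j$ and true value $0$. There is a pool of $m$ sites for each precision $n_0,2n_0,4n_0,\dots$, ending at the first value that is at least $2T/m$.
\item The \emph{safe} arms are $\pm h$. Here $h$ has precision $n_0/4$ and true value $\Delta$.
\item The \emph{null} arms are $\pm o$. Here $o$ has precision $T^2$ and true value $0$.
\item There are $m$ \emph{decoys}, each a parameter of precision $\rho$ and true value $-G$.
\end{itemize}
There are at most $\log_2T$ pools, all features have norm at most one, and $\|f^*\|\le10q^5$. The target has mean $2\Delta$, and every other arm has gap at least $\Delta$.

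Pulling decoys $mn_0/200$ times costs at least $Gmn_0/200\ge T\Delta$. We show that, with probability at least $1/2$, the target is not pulled before this happens. The regret is then at least $T\Delta/2\ge m\sqrt T/q^5$.

\paragraph{Rewrite the posterior.} Suppose the target has not been pulled. For site $j$, let $n_j$ be its number of pulls, and put $P_j=p_j+n_j$. Let $D_j$, $U_j$ and $B_j$ be the sums of $s$, $\varepsilon$ and $s\varepsilon$ over these pulls, where $s=\pm1$ is the sign used. Eliminating the $\theta_j$ from the normal equations gives $\hat b=M/J$, where
\[
J=mn_0+\sum_j\Bigl(n_j-\frac{D_j^2}{P_j}\Bigr),\qquad M=b^*(J-mn_0)+\sum_j\Bigl(U_j-\frac{D_jB_j}{P_j}\Bigr).
\]
For the arm $b+s\theta_j$, put $g=1-sD_j/P_j\in[p_j/P_j,2]$. Its posterior mean and variance are
\[
\hat b+s\hat\theta_j=g\hat b+s(B_j+b^*D_j)/P_j,\qquad 1/P_j+g^2/J.
\]
Pulling it increases $J$ by $g^2P_j/(P_j+1)$, and changes $M$ by
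\begin{equation}\label{eq:inc}
\frac{P_j}{P_j+1}\,g\varepsilon+\frac{P_j}{P_j+1}\,g\Bigl(b^*g-\frac{sB_j}{P_j}\Bigr).
\end{equation}
We call the second term the \emph{drift}.

Let $P=\min_jP_j\le2T/m$. Then $J\ge mP/8$. This is clear if $P<2n_0$. Otherwise some pool has precision in $(P/4,P/2]$, and each of its sites contributes at least $n_jp_j/P_j\ge P/8$ to $J$. So the target has standard deviation at most $0.71/\sqrt P$, and site arms have standard deviation at most $2/\sqrt P$.

\paragraph{A good event.} With probability at least $1/2$, the following hold throughout.
\begin{enumerate}
\item[(E1)] $|U_j|,|B_j|\le q\sqrt{n_j}$, and likewise for the noise sums of $h$ and of each decoy.
\item[(E2)] The sum of the first terms in \eqref{eq:inc} is at most $q\sqrt J$ in absolute value.
\item[(E3)] For each site, the sum of $|B_j|$ over any $k\ge q$ consecutive values of $n_j$ is at least $k^{3/2}/q$.
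\end{enumerate}
The first two are scalar martingale bounds. For (E3), note that $B_j$ is a Gaussian random walk in $n_j$. Split the window into $\lceil10\log T\rceil$ blocks. Given the earlier blocks, the sum of $B_j$ over a block is Gaussian with variance at least $c(k/\log T)^3$. Its absolute value therefore exceeds $k^{3/2}/q$ with conditional probability at least $0.6$. A union bound over sites and windows gives (E3).

\paragraph{The induction.} While the decoys have fewer than $mn_0/200$ pulls, we maintain three claims:
\begin{enumerate}
\item[(H1)] The target has not been pulled.
\item[(H2)] Every site that has been pulled has $P_j\le(1+q^{-2})P$.
\item[(H3)] $M\le2q\sqrt J$.
\end{enumerate}
With (E1), these imply $|\hat b|\le q^2/\sqrt P$. They also imply $\hat f(x)\le4q\,\sigma(x)$ for the target and all site arms. Pulls of other arms do not affect the claims. So suppose the target or a site arm $X$ is pulled with weight $w$.

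The safe arms must already have at least $n_0/4$ pulls. Indeed, at the first such $X$ we have $\hat f(X)=0$ and $\sigma(X)<\sqrt2s_0$. A null arm beats $X$ if $w<0$. If $w\ge0$ and the safe arms have fewer pulls, one of them is preferred to $X$. Hence the safe arms have standard deviation at most $\sqrt2s_0$, and $\hat h\ge\Delta/2-\sqrt2qs_0$.

The index of $X$ is at most $(w+4q)\sigma(X)$, and $\sigma(X)\le2s_0$. We make four comparisons.
\begin{itemize}
\item One null arm has nonnegative posterior mean and standard deviation at most $\sigma(X)/2$. So $w\ge-8q$.
\item The safe arm $h$ then has index at least $\Delta/3$. So $w\ge q^5/7$.
\item Some decoy has standard deviation at least $10s_0$, and hence index at least $-G+10(w-q)s_0$. So $w\le\kappa m$.
\item A site with $P_j=P$ has an arm with index at least $(w-q^2)/\sqrt P$. So $\sigma(X)\ge(1-14q^{-3})/\sqrt P$.
\end{itemize}
The last bound excludes the target, which preserves (H1). It also gives $1/P_j\ge(1-28q^{-3}-32/m)/P$ for the site pulled, which preserves (H2).

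\paragraph{Bound the drift.} The standard deviations of the two arms of site $j$ differ by at most $2|D_j|/(J\sqrt{P_j})$. Since $w\le\kappa m$, the chosen sign satisfies
\[
sB_j+sD_j(b^*-\hat b)=sP_j\hat\theta_j\ge-12\kappa|D_j|/\sqrt P.
\]
Call a state \emph{deep} if $\hat b<-\kappa/\sqrt P$. In any other state, (H3) gives $|\hat b|\le\kappa/\sqrt P$. We also have $b^*\le\kappa/\sqrt P$, so $sB_j\ge|B_j|-28\kappa n_j/\sqrt P$. From such a state, the drift is at most
\begin{equation}\label{eq:drift}
4b^*+\frac{56\kappa n_j}{P_j\sqrt P}-\frac{g|B_j|}{P_j+1}\ \le\ \frac{C\kappa}{\sqrt{P_j}}-\frac{g|B_j|}{P_j+1}.
\end{equation}
From a deep state, it is at most $1$ by (E1).

Now let $P,J,M$ denote the values after the current pull. Let $P',M'$ denote the values at the last earlier deep state, or at the start if there is none. In both cases $M'\le0$. By (H2) and (E2), the martingale term has changed by at most $2q^{3/2}\sqrt{mP}$ since then. The positive terms in \eqref{eq:drift} total at most
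\begin{equation}\label{eq:pos}
C\kappa m\sqrt q\,\Bigl(\sqrt{(1+q^{-2})P}-\sqrt{P'}\Bigr).
\end{equation}

\emph{Case 1: $P'\le(1-1/q)P$.} Take the pool with the largest precision not exceeding $(1-1/q)P$. By (H2), each of its sites has since passed through all values of $P_j$ between $(1-1/(2q))P$ and $P$, with $g\ge1/3$. By (E3), the negative terms in \eqref{eq:drift} total at least $cm\sqrt P\,q^{-5/2}$. Meanwhile \eqref{eq:pos} is at most $Cm\sqrt P\,q^{-7/2}$. Hence $M\le0$.

\emph{Case 2: $P'>(1-1/q)P$, and a deep state has occurred.} Then $M'\le-\kappa m\sqrt{P'}/8$, while \eqref{eq:pos} is at most $C\kappa m\sqrt{P/q}$. Again $M\le0$.

\emph{Case 3: $n_0>(1-1/q)P$, and no deep state has occurred.} Only the first pool has been pulled, and $g\ge1/2$ throughout. By (E3) and the left side of \eqref{eq:drift}, a site with $n\ge q$ pulls has total drift at most
\[
4b^*n-\frac{n^{3/2}}{8qn_0}\le C(b^*)^3q^2n_0^2.
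\]
The sites with fewer pulls contribute at most $1$ in total. Since $b^*\sqrt{mn_0}\le9q^5$ and $m\ge q^{25}$, the total drift is at most $Cq^{17}\sqrt{mn_0}/m+1\le\sqrt J$. By (E2), $M\le(q+1)\sqrt J$.

This preserves (H3) and completes the proof. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Take an orthonormal basis $a_1,\dots,a_m,b_1,\dots,b_m$ of $\mathbb R^{2m}$. The arms are $m$ copies of each basis vector and one further arm $u$.

With probability at least $1-T^{-10}$, the following \emph{good event} holds. All weights lie in $[-W,W]$. In every round, each basis vector has a copy with weight at least $\beta$. For every basis vector and every $n$, the first $n$ noise terms at it sum to at most $\sqrt{2\ell n}$ in absolute value.

While only basis vectors have been pulled, $\sigma(y)^{-2}$ equals $\rho$ plus the number of pulls of $y$. On the good event we then have $|\hat f(y)-f^*(y)|\le\beta\sigma(y)/2$. So the best index among the copies of $y$ lies in
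\begin{equation}\label{eq:idx}
\bigl[f^*(y)+\beta\sigma(y)/2,\ f^*(y)+2W\sigma(y)\bigr].
\end{equation}

\paragraph{Large weights: $W^2>\sqrt m/\ell^3$.} Let $u$ be another copy of $a_1$. Let $f^*=ga_1$ with $g=m^{3/4}/(\ell^5\sqrt T)\le\beta\sqrt{m/T}/\ell$. In every round, some other basis vector has at most $T/m$ pulls, and hence index at least $\beta\sqrt{m/(8T)}$. After $T/2$ pulls, the index of $a_1$ is at most $g+2W\sqrt{2/T}$, which is smaller. So the regret is at least $gT/3\ge m^{3/4}\sqrt T/\ell^6$.

\paragraph{Small weights: $W^2\le\sqrt m/\ell^3$.} Put $g=1/\sqrt{2m}$, $h=(1-\ell^{-3})g$ and $\alpha=m^{-3}$. Let
\[
u=\frac1m\sum_ia_i+\alpha\sum_jb_j,\qquad f^*=g\sum_ia_i+\sum_j\theta_jb_j.
\]
Draw the $\theta_j$ independently and uniformly from $I=[-h+2g\ell/\sqrt m,\,h]$. By Hoeffding's inequality, $g\le\sum_j\theta_j\le2g\ell\sqrt m$ except with probability $2\delta$. In that case $u$ is optimal, and every other arm has gap at least $\alpha g$.

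Stop the run just before the first pull of $u$, or at the end if $u$ is never pulled. Write $\Delta_j=g-\theta_j\in[g\ell^{-3},2g]$ and $\sigma_j=\sigma(b_j)$. On the good event, \eqref{eq:idx} has three consequences until the run stops.
\begin{enumerate}
\item[(i)] The largest and smallest of the $\sigma(a_i)$ satisfy $\sigma_{\max}\le6\ell^2\sigma_{\min}$. Indeed, $a_i$ is pulled only if $2W\sigma(a_i)\ge\beta\sigma_{\max}/2$.
\item[(ii)] We have $\sigma_j^2\ge\Delta_j^2/(5W^2)$. Indeed, $b_j$ is pulled only if $2W\sigma_j\ge\Delta_j$.
\item[(iii)] After $m^3$ rounds, $\sigma_j\le4\Delta_j/\beta$ for all $j$. While this fails, the winning index is at least $g+g\ell^{-3}$, so the pulled vector has $2W\sigma\ge g\ell^{-3}$. There are at most $2m(4W^2\ell^6/g^2+1)<m^3$ such pulls.
\end{enumerate}

Some $a_i$ has index at least $\frac1m\sum_i\hat f(a_i)+\beta\sigma_{\min}$. By (i), $W\sigma_{\max}/\sqrt m\le\beta\sigma_{\min}/2$. So $u$ can be pulled only if
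\[
\alpha\Bigl(\sum_j\hat f(b_j)+W\sqrt{\textstyle\sum_j\sigma_j^2}\Bigr)\ge\beta\sigma_{\min}/2.
\]
In the first $m^3$ rounds, the left side is at most $2\beta m^{-2}$, while $\sigma_{\min}\ge(2m^3)^{-1/2}$. So $u$ is not pulled in these rounds, and (iii) holds when the run stops.

Let $U_j$ be the noise sum at $b_j$ when the run stops, and put $Z=\sum_jU_j\sigma_j^2$. We have $\hat f(b_j)=\theta_j-\rho\theta_j\sigma_j^2+U_j\sigma_j^2$. By (iii), $\sum_j|\rho\theta_j\sigma_j^2|\le g$. On the good event and the Hoeffding event, therefore,
\begin{equation}\label{eq:Z}
Z\ge-9\ell^2g\sqrt m\ \text{ if $u$ is pulled},\qquad Z\ge-8mg\ \text{ in any case}.
\end{equation}

Differentiating the Gaussian likelihood of the stopped run gives $\partial_{\theta_j}\E_\theta[\sigma_j^2]=\E_\theta[U_j\sigma_j^2]$. Integrate over $\theta_j\in I$. At the upper endpoint use (iii), with $\Delta_j=g\ell^{-3}$. At the lower endpoint use (ii), with $\Delta_j\ge g$. This gives
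\[
\E[U_j\sigma_j^2]\le\frac1{|I|}\Bigl(\frac{16g^2}{\ell^2W^2}-\frac{g^2}{5W^2}+2T^{-10}\Bigr)\le-\frac g{20W^2}.
\]
Thus $\E Z\le-\ell^3g\sqrt m/20$. By Cauchy--Schwarz, the exceptional events contribute at most $g$ to $\E Z$ in absolute value.

Comparing with \eqref{eq:Z}, we find that with probability at least $1/\sqrt m$ both events hold and $u$ is never pulled. Hence, for some $\theta$, the regret is at least $T\alpha g/\sqrt m=Tm^{-4}/\sqrt2\ge m^{3/4}\sqrt T$. \qed

\end{document}
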